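\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\title{Propose or Vote: When Uniqueness Fails\\ and How to Restore It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In Gersbach's Propose or Vote (PoV) procedure, each agent either submits a proposal or keeps a vote, and two proposals drawn by lot go to a majority vote. Agents who are indifferent between the two roles vote. For an odd number $N$ of agents with quadratic utilities and distinct peaks on a line, PoV has been claimed to have a unique equilibrium, which implements the Condorcet winner. We show that, in pure strategies, this holds for all profiles of peaks if and only if $N\le 7$. We then restore uniqueness by holding the lottery before the agents choose their roles and, for even $N$, giving one agent an extra vote. For every $N\ge2$ and all continuous single-peaked utilities with distinct peaks, the new procedure has exactly one equilibrium, even if proposals may be randomized, and it implements a median peak. For arbitrary strict preferences, and for continuous strictly convex preferences in any dimension, its unique pure equilibrium outcome is the Condorcet winner whenever one exists and is some agent's peak.
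\end{abstract}

\section{Introduction}\label{sec:intro}

A committee that faces many alternatives can vote on only a few of them, so the rule that fills the ballot matters as much as the vote. One would like a rule that leaves proposal-making to the members, needs at most one binary vote, and selects the Condorcet winner in every equilibrium.

\citet{G26} suggests such a rule, Propose or Vote (PoV). An agent who submits a proposal gives up the right to vote. A lone proposal is adopted. If there are several, a random pair of them goes to the voters. For an odd number $N$ of agents with quadratic utilities on a line, he shows that it is an equilibrium for the median agent to propose his peak while all others vote. His Theorem~2 states that there is no other equilibrium. In this paper, we determine when that statement is true, and we prove a more general one for a slightly different procedure. Throughout, we keep his assumption that an agent who is indifferent between the two roles votes.

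We first show that, in his model, the pure equilibrium is unique for $N\in\{3,5,7\}$, but need not be for any odd $N\ge9$. The reason is that a proposal that loses every vote still has an effect: whatever is drawn against it wins. Submitting such a \emph{decoy} can be worth more than a vote. For odd $N$, every equilibrium other than the median one contains a decoy and has at least six proposers. For every odd $N\ge9$, we construct an equilibrium with six proposers in which the Condorcet winner is never adopted.

We then change the timing of the lottery. The agents are ranked publicly, for instance by lot, \emph{before} they choose their roles, and the two highest-ranked proposers reach the ballot. If $N$ is even, the first agent in the ranking has an extra vote. With distinct peaks, this procedure has a unique equilibrium for every $N\ge2$ and all continuous single-peaked utilities, which need be neither symmetric nor concave. Uniqueness holds even when proposals may be randomized. We also find all its pure equilibria for strict preferences over any set of alternatives and for continuous strictly convex preferences in any dimension. In an election in which preferences are strict and each agent most prefers to hold the office himself, it elects the Condorcet winner whenever there is one.

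Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:simple} treats equilibria with at most two proposers, and Section~\ref{sec:other} treats the remaining equilibria of PoV. Section~\ref{sec:global} contains the uniqueness theorems for the new procedure, which Section~\ref{sec:elections} applies to elections. Section~\ref{sec:discussion} discusses their limits. The longer proofs are in the Appendix.

\section{Relation to Literature}\label{sec:lit}

The closest work is \citet{G26}, from which we take the procedure and the equilibrium concept. Our Proposition~\ref{prop:simple} extends his Theorem~1 for odd $N$ and his Propositions~1 and~2 to general preferences. The extra vote replaces his artificial voter, which he compares to the casting vote of a Speaker. The first version of his paper \citep{G25} has agents choose roles and proposals in separate stages. It states uniqueness, for quadratic utilities, for an elimination tournament among all proposals. Our results on PoV concern the 2026 version, and our own procedure never needs more than one binary vote, on or off the equilibrium path.

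With single-peaked preferences and odd $N$, the median peak is the Condorcet winner \citep{Black48}, and a designer can elicit it in dominant strategies \citep{Moulin80}. \citet{NX17} implement median rules in Nash equilibrium with approval mechanisms, and \citet{KN23} implement majority rule between two options. Without a designer, \citet{GV26} reach the Condorcet winner through repeated votes with random proposers, in a continuum of agents and under conditions on the distribution of peaks.

Several ideas come from other models. In citizen-candidate models, unopposed candidates are linked to Condorcet winners \citep{BC97}, and sure losers may run in order to change who wins \citep{OS96,BC97}. Those losers divert votes, whereas a decoy changes the odds of the draw. Breaking a tie by a small concession is the standard argument for policy-motivated candidates \citep{Calvert85}. Our treatment of randomized proposals looks at the endpoints of the supports, as is usual for all-pay auctions \citep{BKV96}.

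\section{The Model}\label{sec:model}

There are $N\ge2$ agents and a set $X$ of alternatives. Agent $i$ maximizes the expectation of a utility function $u_i$ that has a unique maximizer $\theta_i$, his \emph{peak}. We always assume one of the following conditions.
\begin{enumerate}
\item[(S)] No agent is indifferent between two distinct alternatives.
\item[(C)] $X$ is a convex subset of a Euclidean space, and each $u_i$ is continuous and strictly quasi-concave.
\end{enumerate}
On an interval, (C) says that utilities are continuous and single-peaked. The \emph{quadratic model} of \citet{G26} is the special case $X=[-A,A]$, $\theta_1<\dots<\theta_N$ and $u_i(x)=-(x-\theta_i)^2$. In that model, we call $(x-\theta_i)^2$ the \emph{loss} of $i$.

The procedure PoV has two stages.
\begin{enumerate}
\item The agents simultaneously choose either to vote or to propose an alternative.
\item If there are at least two proposers, a uniformly random pair of them is drawn. The voters decide between the two proposals by majority, and a fair coin settles a tie, also when there are no voters.
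\end{enumerate}
A lone proposal is implemented without a vote. If there is no proposal, a default lottery is implemented. We allow any default that has finite expected utilities and is not concentrated on one alternative. This includes the uniform lottery over the distinct peaks used by \citet{G26}.

\emph{Ordered PoV} differs from PoV in two ways.
\begin{enumerate}
\item Before the first stage, a ranking of the agents is announced. The ballot consists of the proposals of the two highest-ranked proposers.
\item If $N$ is even, the first agent in the ranking, the \emph{chair}, has an extra vote, which he keeps even if he proposes.
\end{enumerate}
Every proposer loses his ordinary vote, whether or not he reaches the ballot. If $N$ is odd and the ranking is uniformly random, the two procedures differ only in when the result of the lottery is revealed.

Voters vote sincerely and abstain when indifferent. An \emph{equilibrium} is a profile of pure first-stage choices in which no agent gains by deviating and every proposer is strictly better off than he would be by voting. The last requirement is the tie-breaking rule of \citet{G26}. Mixed strategies appear only in Section~\ref{sec:mixed}.

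An alternative $c$ is the \emph{Condorcet winner} if, for every $x\ne c$, more than half of the agents strictly prefer $c$ to $x$. It is the \emph{majority winner} if the same holds when the chair is counted twice for even $N$. The total count is then always odd. There is at most one majority winner. A Condorcet winner is a majority winner, and for odd $N$ the two notions coincide.

\section{The Simple Result}\label{sec:simple}

With at most two proposers, the rule that fills the ballot plays no role, so we can treat both procedures at once.

\begin{proposition}\label{prop:simple}
Assume (S) or (C). Consider Ordered PoV, or PoV with $N$ odd.
\begin{enumerate}[label=(\alph*)]
\item No equilibrium has zero proposers or exactly two proposers.
\item A profile with a single proposer is an equilibrium if and only if he proposes his peak and this peak is the majority winner.
\end{enumerate}
\end{proposition}

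The proof is in the Appendix. A lone proposer and a challenger are on opposite sides of the vote, so their lost votes cancel, and the challenge succeeds exactly if it would succeed in the full polity. With two proposers, a sure loser might as well vote, and a tie can be broken by a small concession.

In the quadratic model with $N$ odd, let $m=(N+1)/2$. The only equilibrium with at most two proposers is then the \emph{median equilibrium}, in which $m$ proposes $\theta_m$ and all others vote.

\section{Other Equilibria}\label{sec:other}

\subsection{Results for $N$ odd}

Call a proposal a \emph{decoy} if the proposals are not all equal and it loses with certainty against every proposal different from it.

\begin{theorem}\label{thm:threshold}
Consider PoV in the quadratic model with $N\ge3$ odd.
\begin{enumerate}[label=(\alph*)]
\item Every equilibrium other than the median equilibrium has a decoy, at least six proposers, and at least two voters. Hence, the median equilibrium is unique if $N\in\{3,5,7\}$.
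\item For every odd $N\ge9$, there is a profile of peaks with an equilibrium that has exactly six proposers and never implements $\theta_m$. With probability $1/15$, its outcome is farther than $2A/3$ from $\theta_m$.
\end{enumerate}
\end{theorem}

Part (a) is proved in the Appendix, and part (b) below. To see the role of a decoy, suppose that there are $s\ge3$ proposers. With probability $2/s$, the decoy is drawn. The outcome is then uniform over the other proposals, whatever the voters think of them. The author of the decoy thus helps unpopular proposals. The proof of Proposition~A.3 in \citet{G26} assumes that he would lose nothing by voting instead, and this is the step that fails. With at most five proposers, however, the conditions that keep him in force some voter to enter as well.

\subsection{Counterexample for $N\ge9$}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Rescale so that $A=3000$. For $N=9$, take the following peaks and choices.
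\begin{center}
\begin{tabular}{l|ccccccccc}
Peak & $-7$ & $-4$ & $-3$ & $-2$ & $-1$ & $0$ & $997$ & $2000$ & $3000$\\ \hline
Choice & $-7$ & $-4$ & $-3$ & $-2$ & vote & vote & vote & $2000$ & $-2001$
\end{tabular}
\end{center}
For $N=9+2r$, add $r$ voters with distinct peaks in $(-2,-1)$ and $r$ voters with distinct peaks in $(997,998)$. In all cases $\theta_m=-1$. The median among the voters has peak $0$, so the proposal closer to $0$ wins. Let $K=\{-7,-4,-3,-2\}$. Of the $15$ pairs of proposals, $14$ yield an outcome in $K$, and the pair $\{-2001,2000\}$ yields $2000$. It remains to verify that this is an equilibrium.

\emph{Changing a proposal.} Suppose that a proposer switches to the proposal $t$. Only the five pairs that contain him are affected.
\begin{itemize}
\item A proposer with peak $\theta\in K$ already obtains his peak against every proposal farther from $0$. Against a proposal $z\in(\theta,0)$, the proposal $t$ can win only if $t\ge z$, which is no improvement.
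\item The agent with peak $2000$ already obtains his peak against $-2001$. If $|t|>7$, he still loses against all of $K$. If $|t|\le7$, his total loss in the four pairs with $K$ falls by at most $4(2007^2-1993^2)=224{,}000$. His loss in the fifth pair rises by at least $1993^2$, which is larger.
\item The agent with peak $3000$ gains nothing if $|t|>7$, since $t$ loses against all of $K$ and can beat $2000$ only if $t\le2000$. If $|t|\le7$, his total loss in the pairs with $K$ falls by at most $4(3007^2-2993^2)=336{,}000$. His loss in the fifth pair rises by at least $2993^2-1000^2$, which is larger.
\end{itemize}

\emph{Changing roles.} After such a change, the number of voters is even. Two distinct proposals then tie if their midpoint lies strictly between the peaks of the two middle voters. The left proposal wins if the midpoint lies at or above the upper of these peaks. The right one wins if it lies at or below the lower one. There are $10$ pairs if a proposer switches, and $21$ if a voter does.
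\begin{itemize}
\item If a proposer with peak in $K$ votes, the pair $\{-2001,2000\}$ is drawn with probability $1/10$.
\item If the agent with peak $2000$ votes, the outcome always lies in $K$.
\item If the agent with peak $3000$ votes, the middle voters are at $0$ and $997$. The proposal $2000$ ties with $-7$ and loses against the rest of $K$. The outcome is $2000$ with probability $1/20$ and otherwise lies in $K$.
\item If a voter with peak in $(-2,0]$ proposes, the middle voters are at $0$ and $997$, or at $-1$ and $997$. The pair $\{-7,2000\}$ now ties. We count only this pair and $\{-2001,2000\}$.
\item If a voter with peak in $[997,998)$ proposes, the middle voters are at $-1$ and $0$, so $\{-2001,2000\}$ ties. Whatever he proposes, each of the $18$ pairs that contain one of the four proposers from $K$ yields an outcome of at most $7$.
\end{itemize}
These observations give the following bounds on expected losses.
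\begin{center}
\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{l|l|l}
Peak & Before the change, at most & After the change, at least\\ \hline
in $K$ & $\frac{14\cdot5^2+2007^2}{15}<269{,}000$ & $\frac{1994^2}{10}>397{,}000$\\
$2000$ & $\frac{14\cdot2007^2}{15}<3{,}760{,}000$ & $2002^2>4{,}000{,}000$\\
$3000$ & $\frac{14\cdot3007^2+1000^2}{15}<8{,}510{,}000$ & $\frac{19\cdot3002^2+1000^2}{20}>8{,}610{,}000$\\
in $(-2,0]$ & $\frac{14\cdot7^2+2002^2}{15}<268{,}000$ & $\frac{1999^2+2000^2/2}{21}>285{,}000$\\
in $[997,998)$ & $1005^2<1{,}011{,}000$ & $\frac{18\cdot990^2+(1002^2+2998^2)/2}{21}>1{,}077{,}000$
\end{tabular}
\end{center}
Thus every agent is strictly worse off after changing roles.
\end{proof}

Since these last inequalities are strict, the example does not depend on the tie-breaking rule, and it survives a small cost of proposing.

Theorem~\ref{thm:threshold} also settles the range of Theorem~3 of \citet{G26}. There, a polity of even size is completed by an artificial agent whose peak is $A$ or $-A$, by a coin toss, and who then has the same options as everyone else. By part (a), uniqueness holds with $2$, $4$ or $6$ real agents. It fails for every even number from $8$ on, because the artificial agent can be the agent with peak $3000$ above.

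\section{Global Uniqueness}\label{sec:global}

\subsection{General Preferences}

In Ordered PoV, a third proposal cannot affect the ballot. This removes the motive for a decoy.

\begin{theorem}\label{thm:general}
Let $N\ge2$, assume (S) or (C), and fix any ranking. The equilibria of Ordered PoV are exactly the profiles in which one agent proposes his peak, this peak is the majority winner, and all other agents vote. In particular, if a Condorcet winner exists and is some agent's peak, then an equilibrium exists, and every equilibrium implements the Condorcet winner with certainty.
\end{theorem}

\begin{proof}
Suppose that there are at least three proposers. If the lowest-ranked one votes instead, the ballot is unchanged and his sincere vote is added. This cannot hurt him, so the profile is not an equilibrium. Proposition~\ref{prop:simple} covers all other profiles.
\end{proof}

No pure equilibrium of the original procedure covers more cases. Suppose that an equilibrium of PoV implements an alternative $c$ with certainty, and that it has two or more proposers. Then at most one proposal differs from $c$. Its author, or any proposer if there is none, can switch to voting without changing the outcome, a contradiction. The default is not certain, so there is exactly one proposer, and $c$ must be his peak.

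\subsection{Single-Peaked Preferences and Mixed Strategies}\label{sec:mixed}

Now let the agents randomize independently. A \emph{mixed equilibrium} is a Nash equilibrium of the first stage in which every agent for whom voting is optimal votes with probability one. This is the same tie-breaking rule as before. It implies that each agent's role is deterministic, while a proposer may use any Borel distribution over $X$.

\begin{theorem}\label{thm:mixed}
Let $N\ge2$ and $X=[-A,A]$. Let the utilities be continuous and single-peaked, with peaks $\theta_1<\dots<\theta_N$. For every ranking, Ordered PoV has exactly one mixed equilibrium. In it, one agent proposes his peak and all others vote.
\begin{enumerate}[label=(\alph*)]
\item If $N$ is odd, the proposer is the median agent $(N+1)/2$.
\item If $N$ is even, the proposer is agent $N/2$ if the chair is one of the agents $1,\dots,N/2$, and agent $N/2+1$ otherwise.
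\end{enumerate}
\end{theorem}

The proof is in the Appendix. The new case is that of two proposers who both randomize. One of the two most extreme proposals in use can be worth making only if it sometimes wins against the opposite extreme. We show that the two extremes must then tie with positive probability, so that a small concession pays.

If $N$ is even and the ranking is uniformly random, each of the two median peaks is implemented with probability $1/2$. Hence, for both parities, the outcome described in Theorem~1 of \citet{G26} becomes the only equilibrium outcome, and no artificial agent is needed.

\section{Elections}\label{sec:elections}

In an election, $X$ is the set of agents, and a proposal is a nomination. If each agent most prefers to hold the office himself, then every alternative is the peak of exactly one agent. Theorem~\ref{thm:general} therefore applies without any spatial structure.

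\begin{corollary}
Suppose that each agent ranks all agents strictly and ranks himself first. If there is a Condorcet winner, then, for every ranking, Ordered PoV has exactly one pure equilibrium. In it, the Condorcet winner nominates himself and is elected unopposed.
\end{corollary}

\section{Discussion and Outlook}\label{sec:discussion}

In the quadratic model with an odd number of agents, PoV guarantees the Condorcet winner in pure equilibrium for up to seven agents and for no larger number. The failure is caused by the timing of the lottery, and announcing its result first restores the guarantee.

Our results have three limits. First, Theorems~\ref{thm:threshold}(a) and~\ref{thm:general} concern pure strategies only. Second, if there is no majority winner, or if it is nobody's peak, Ordered PoV has no pure equilibrium. Third, uniqueness relies on the tie-breaking rule. For example, take the quadratic model with odd $N\ge5$, and rank agents $1$ and $2$ first. Without the rule, it would be an equilibrium for both of them to propose $\theta_2$ while all others vote. We have not studied mixed equilibria under a positive cost of proposing, where agents may randomize between roles. This case and that of privately known preferences are natural next steps.

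\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:simple}}

\begin{proof}
(a) If nobody proposes, any agent gains by proposing his peak, because the default is not concentrated on it.

Suppose that exactly two agents propose in an equilibrium: $i$ proposes $x$ and $j$ proposes $y$. The number of remaining votes is odd. A proposer who switches to voting obtains the other proposal. Hence, each of the two strictly prefers his own proposal, and each wins with positive probability. The vote is therefore tied, which under (S) is impossible.

Under (C), a tie with an odd number of votes means that more than half of the votes belong to agents who weakly prefer $x$ to $y$. For $\varepsilon\in(0,1)$, these agents strictly prefer $x_\varepsilon=(1-\varepsilon)x+\varepsilon y$ to $y$. By proposing $x_\varepsilon$, agent $i$ thus obtains $u_i(x_\varepsilon)$. For small $\varepsilon$, this exceeds $\frac12(u_i(x)+u_i(y))$, a contradiction.

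(b) For a lone proposer $i$, proposing $\theta_i$ is strictly better than any other choice. Another agent $j$ can gain only by proposing some $x$ with $u_j(x)>u_j(\theta_i)$. This removes one vote for $x$, while $i$ has given up one vote for $\theta_i$. So the margin between $x$ and $\theta_i$ is the same as if all votes were cast. If $\theta_i$ is the majority winner, $x$ loses, and the profile is an equilibrium.

If $\theta_i$ is not the majority winner, then some $x\neq\theta_i$ is weakly preferred to $\theta_i$ by the holders of more than half of all votes, since the total is odd. Under (S), their preference is strict. Under (C), it becomes strict when $x$ is replaced by $(x+\theta_i)/2$. Any one of these agents gains by proposing $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(a)}

Fix an equilibrium of PoV in the quadratic model, with $N$ odd, that is not the median equilibrium. Let it have $s$ proposers and $k=N-s$ voters. By Proposition~\ref{prop:simple}, $s\ge3$. Define
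\[
M(\mu)=\#\{\text{voters } v:\theta_v<\mu\}-\#\{\text{voters } v:\theta_v>\mu\}.
\]
The function $M$ is nondecreasing. If $x<y$ have midpoint $\mu$, then $x$ wins against $y$ with probability $1$, $\frac12$ or $0$, according as $M(\mu)$ is positive, zero or negative.

\subsubsection{Lemmata}

\begin{lemma}\label{lem:decoy}
The smallest or the largest proposal is a decoy. In particular, $k\ge1$.
\end{lemma}

\begin{proof}
If all proposals were equal, a proposer could switch to voting without changing the outcome. So we can shift the origin to make the smallest and the largest proposal $-w$ and $w$, with $w>0$. Let $p$ propose $-w$ and let $q$ propose $w$. If $M(0)>0$, then $w$ is a decoy, as its midpoint with any other proposal is at least $0$. Likewise, $-w$ is a decoy if $M(0)<0$. Suppose, for a contradiction, that $M(0)=0$.

\emph{Step 1: $\theta_p<0<\theta_q$.} Suppose that $\theta_p\ge0$. Then $p$ weakly prefers every other proposal $z$ to $-w$, so the result of his pair with $z$ is at most as good for him as $z$. If he proposes $\theta_p$ instead, it is at least as good as $z$. In his pair with $q$, the improvement is strict. Indeed, if $\theta_p>0$, the present tie is strictly worse than $w$. If $\theta_p=0$, his peak wins against $w$ with probability at least $\frac12$. Hence $\theta_p<0$, and $\theta_q>0$ by symmetry.

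\emph{Step 2: a common bound on the payoffs from voting.} Let $z_1,\dots,z_{s-2}$ be the proposals of the other proposers. Define a lottery $\Lambda$ by drawing a uniform pair from the list $z_1,\dots,z_{s-2},\ast$. If the pair contains $\ast$, select its other entry. Otherwise, select the entry closer to $0$, and the left one if they are equally close.

We claim that if $q$ votes, he is at least as well off as under $\Lambda$. Identify $\ast$ with the proposal of $p$, and compare pair by pair. Consider two distinct proposals with midpoint $\mu$.
\begin{itemize}
\item If $\mu\le0$, the new margin is $M(\mu)-1<0$. The right proposal wins, and it is the one that $q$ prefers. This covers all pairs that contain $p$.
\item If $\mu>0$, then $\Lambda$ selects the left proposal. If $q$ strictly prefers it, the new margin is $M(\mu)+1>0$ and it wins. Otherwise, either result is at least as good for $q$.
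\end{itemize}
This proves the claim. Identifying $\ast$ with the proposal of $q$ gives, in the same way, the claim for $p$ and the same lottery $\Lambda$.

\emph{Step 3.} By Step 2, both $p$ and $q$ strictly prefer the equilibrium lottery $\Gamma$ to $\Lambda$. By Step 1, there is $\lambda\in(0,1)$ with $\lambda\theta_p+(1-\lambda)\theta_q=0$. Then $\lambda(x-\theta_p)^2+(1-\lambda)(x-\theta_q)^2$ equals $x^2$ plus a constant, so
\[
\mathbb E_\Gamma[x^2]<\mathbb E_\Lambda[x^2].
\]
But $\mathbb E_\Gamma[x^2]$ is at least the average of $\min\{x^2,y^2\}$ over all pairs of proposals. Over the pairs without $q$, this average is $\mathbb E_\Lambda[x^2]$. Over the pairs with $q$, it is the mean square of the other $s-1$ proposals, which is at least $\mathbb E_\Lambda[x^2]$. This is a contradiction.
\end{proof}

Let $d$ be a proposer of the decoy from Lemma~\ref{lem:decoy}. Let $y_1\le\dots\le y_n$ be the proposals of the other $n=s-1$ proposers, and put $\mu^*=(y_1+y_n)/2$. Draw a uniform pair from $y_1,\dots,y_n$. Write $U$, $V$ and $D$ for the expected loss of $d$ when the choice within this pair is made by a fair coin, by the present voters, and by $d$ himself, respectively. Then $D\le U$ and $D\le V$, and the equilibrium loss of $d$ is
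\begin{equation}\label{eq:decoy}
\frac2s\,U+\Bigl(1-\frac2s\Bigr)V .
\end{equation}
If $M(\theta_d)=0$, then as a voter $d$ would get his preferred proposal from every pair. His loss would be $D$, which is at most \eqref{eq:decoy}. So $M(\theta_d)\ne0$. Reflecting the line if necessary, we assume from now on that $M(\theta_d)>0$.

\begin{lemma}\label{lem:rest}
We have $y_1<y_n\le\theta_d$, and $M(\mu)>0$ for some $\mu<\mu^*$. In particular, $y_n$ loses with certainty against every $y_j<y_n$.
\end{lemma}

\begin{proof}
If $y_1=y_n$, the outcome is $y_1$ whether $d$ proposes or votes. Hence $y_1<y_n$. Let $d$ propose $t=y_n-\varepsilon$ instead of the decoy, where $\varepsilon>0$ is so small that $t$ exceeds every $y_j<y_n$.

Suppose that $M\le0$ to the left of $\mu^*$. No voter has peak $\theta_d$, so $M$ is positive in a neighborhood of $\theta_d$, and thus $\theta_d>\mu^*$. The proposal $t$ can win against some $y_j<y_n$ only if $M\le0$ at their midpoint. That midpoint then lies below $\theta_d$, so $d$ prefers $t$ to $y_j$. Against $y_1$, the proposal $t$ wins with probability at least $\frac12$, and $u_d(t)-u_d(y_1)$ tends to $u_d(y_n)-u_d(y_1)>0$ as $\varepsilon\to0$. The effect on pairs with proposals equal to $y_n$ tends to zero. So the deviation is profitable for small $\varepsilon$, a contradiction.

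Hence $M(\mu)>0$ for some $\mu<\mu^*$. For small $\varepsilon$, the proposal $t$ then loses against every $y_j<y_n$ and wins against $y_n$. Equilibrium requires $u_d(y_n-\varepsilon)\le u_d(y_n)$ for all small $\varepsilon$, which gives $\theta_d\ge y_n$.
\end{proof}

\begin{lemma}\label{lem:onevoter}
There are at least two voters.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:decoy}, we need only exclude $k=1$. In that case $s$ is even, so $s\ge4$. Let $d$ join the single voter. A pair ties if the two have opposite strict preferences, and otherwise $d$ gets a proposal that he weakly prefers. His loss is therefore at most $(D+V)/2$. Since $U\ge D$, $V\ge D$ and $1-2/s\ge\frac12$, this is at most \eqref{eq:decoy}, a contradiction.
\end{proof}

\subsubsection{No equilibrium with three, four or five proposals}

It remains to exclude $s\in\{3,4,5\}$. If $s\in\{3,5\}$, then $k\ge2$ is even, and we let $a$ and $b$ be the two middle voters. If $s=4$, then $k\ge3$ is odd, and we let $a$ and $b$ be the two voters adjacent to the median voter $v$. In both cases, label them so that $\theta_a<\theta_b$. We show that $a$ gains by copying one of the proposals.

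Put $e_j=u_d(y_j)-u_d(y_1)$. By Lemma~\ref{lem:rest}, $0=e_1\le\dots\le e_n$.

\medskip\noindent
\emph{Step 1: $\mu^*>\theta_b$ if $k$ is even, and $\mu^*\ge\theta_b$ if $k$ is odd.}

For even $k$, we have $M(\mu)>0$ exactly if $\mu\ge\theta_b$, so the claim follows from Lemma~\ref{lem:rest}. For odd $k$, we have $n=3$, and the lemma gives $\mu^*>\theta_v$. Suppose that $\mu^*<\theta_b$. Measure the utility of $d$ relative to $u_d(y_1)$, and let $E$ be his present expected utility from the pair $\{y_1,y_2\}$. His equilibrium utility is $(2e_2+e_3+E)/6$. If he votes, the pair $\{y_1,y_3\}$ ties, and the other two pairs are no worse for him than before. He then obtains at least $(e_3/2+e_2+E)/3$. Since $E\ge0$, this is at least his equilibrium utility, a contradiction.

\medskip\noindent
\emph{Step 2: the deviation of $a$.}

Let $M'$ be the margin function without the vote of $a$. For even $k$, the sign of $M'(\mu)$ is that of $\mu-\theta_b$. For odd $k$, $M'$ is negative for $\mu\le\theta_v$ and positive for $\mu\ge\theta_b$. In both cases, $M'$ is negative wherever $M$ is, and by Step 1 it is positive for all $\mu\ge\mu^*$. So $y_n$ still loses against every $y_j<y_n$. The decoy also still loses against every $y_j$ different from it. Indeed, if it is the smallest proposal, then $M<0$ at the relevant midpoints, and if it is the largest, these midpoints are at least $\mu^*$.

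Let $\ell_j$ be the loss of $a$ at $y_j$, minus a constant chosen so that $\min_j\ell_j=0$. Since $\theta_a<\mu^*$,
\begin{equation}\label{eq:worst}
\ell_j<\ell_n\qquad\text{whenever } y_j<y_n .
\end{equation}
So $\ell_n>0$, and $\ell_f=0$ for some $f\in I=\{1,\dots,n-1\}$ with $y_f<y_n$. For distinct $i,j\in I$, let $P_{ij}$ and $P'_{ij}$ be the expected normalized loss of $a$ from the pair $\{y_i,y_j\}$ under $M$ and under $M'$. Summed over all pairs of proposers, his normalized loss in equilibrium is
\[
S=\ell_n+2\sum_{j\in I}\ell_j+\sum_{\{i,j\}\subseteq I}P_{ij}.
\]
If he proposes $y_f$, the sum becomes
\[
S'=\ell_n+2\sum_{j\in I}\ell_j+\sum_{\{i,j\}\subseteq I}P'_{ij}+\sum_{j\in I\setminus\{f\}}P'_{fj}.
\]
The numbers of pairs are $\binom s2$ and $\binom{s+1}2$. So we reach a contradiction once we show that
\[
G:=(s+1)S-(s-1)S'>0 .
\]

\noindent
\emph{Step 3: $s=3$ and $s=4$.}

If $s=3$, then $S=S'=\ell_2$ and $G=2\ell_2>0$. If $s=4$, write $I=\{f,g\}$. Removing one vote changes a winning probability by at most $\frac12$, so $P'_{fg}-P_{fg}\le\ell_g/2$. Also $P'_{fg}\le\ell_g$. Hence
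\[
G=2\ell_3+4\ell_g-5(P'_{fg}-P_{fg})-P'_{fg}\ge2\ell_3+\tfrac12\ell_g>0 .
\]

\noindent
\emph{Step 4: $s=5$.}

Write $I=\{f,g,h\}$ with $\ell_g\le\ell_h$, and put $\delta_j=3P_{fj}-4P'_{fj}$ for $j\in\{g,h\}$. Then
\[
G/2=\ell_4+2\ell_g+2\ell_h+\delta_g+\delta_h+(3P_{gh}-2P'_{gh}).
\]
Here $k$ is even. A pair of proposals with normalized losses $\alpha\le\beta$ is of one of three kinds.
\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|cccc}
Kind of pair & $P$ & $P'$ & $3P-2P'$ & $3P-4P'$ if $\alpha=0$\\ \hline
(i) distinct, midpoint in $(\theta_a,\theta_b)$ & $\frac{\alpha+\beta}2$ & $\beta$ & $\frac{3\alpha-\beta}2$ & $-\frac52\beta$\\
(ii) distinct, midpoint equal to $\theta_b$ & $\alpha$ & $\frac{\alpha+\beta}2$ & $2\alpha-\beta$ & $-2\beta$\\
(iii) all other pairs & $\alpha$ & $\alpha$ & $\alpha$ & $0$
\end{tabular}
\end{center}
In particular, $\delta_g\ge-\frac52\ell_g$ and $\delta_h\ge-\frac52\ell_h$.

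Suppose first that $\{y_g,y_h\}$ is not of kind (ii). Then $3P_{gh}-2P'_{gh}\ge(3\ell_g-\ell_h)/2$, so
\[
G/2\ge\ell_4+\ell_g+\tfrac32\ell_h+\delta_h .
\]
If $y_h<y_4$, this is at least $\ell_4-\ell_h$, which is positive by \eqref{eq:worst}. If $y_h=y_4$, the midpoint of $y_f$ and $y_h$ is at least $\mu^*>\theta_b$. Then $\delta_h=0$, and again $G>0$.

Suppose now that $\{y_g,y_h\}$ is of kind (ii). Agent $a$ strictly prefers the left one of these two proposals, so $y_g<y_h$. Their midpoint is below $\mu^*$, so $y_h<y_4$. We have
\[
G/2\ge\ell_4+\tfrac32\ell_g+\ell_h+\delta_h .
\]
Unless $\{y_f,y_h\}$ is of kind (i), this is at least $\ell_4-\ell_h>0$. If that pair is of kind (i), then $y_f<y_g$. Thus $(f,g,h)=(1,2,3)$ and
\begin{equation}\label{eq:last}
G/2\ge\ell_4-\tfrac32\ell_3 .
\end{equation}

In this last case, we use the incentives of $d$ once more. In equilibrium, $y_2$ beats $y_3$, and $y_1$ ties with $y_3$. So the utility of $d$ is at most $(4e_2+\frac52e_3+e_4)/10$. If he votes, $b$ becomes the median voter, because $\theta_d\ge y_4>\theta_b$. Then $y_2$ and $y_3$ both beat $y_1$ and $y_4$ and tie with each other, while $y_1$ beats $y_4$. His utility is then $(\frac52e_2+\frac52e_3)/6$. As he strictly prefers to propose,
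\[
3e_4>5e_3+\tfrac12e_2\ge5e_3>0 .
\]
The concavity of $u_d$ gives $(y_4-y_1)/(y_3-y_1)\ge e_4/e_3>\frac53$. The loss of $a$ is convex, with $\ell_1=0$ and $\ell_3>0$, so $\ell_4>\frac53\ell_3$. By \eqref{eq:last}, $G>0$.

Hence $s\ge6$. Together with Lemmata~\ref{lem:decoy} and~\ref{lem:onevoter}, this proves Theorem~\ref{thm:threshold}(a). \qed

\subsection{Proof of Theorem~\ref{thm:mixed}}

\begin{proof}
Count the chair twice if $N$ is even. The median of the peaks is then the majority winner, and it is the peak of the agent named in the theorem. By Theorem~\ref{thm:general}, the stated profile is the unique pure equilibrium, and it is also a mixed equilibrium.

Now take any mixed equilibrium. Roles are deterministic. The proof of Theorem~\ref{thm:general}, applied to each realization of the proposals, excludes three or more proposers. With at most one proposer, the equilibrium is pure, since a lone proposer must propose his peak. It remains to exclude two proposers $i$ and $j$ with distributions $\sigma_i$ and $\sigma_j$.

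The number of remaining votes is odd. By a \emph{majority} we mean the holders of more than half of them. Let $\pi(x,y)\in\{0,\frac12,1\}$ be the probability that $x$ wins against $y$. Relative to voting, agent $i$ gains
\[
g_i(x)=\int\pi(x,y)\,[u_i(x)-u_i(y)]\,\sigma_j(dy)
\]
by proposing $x$. In equilibrium, $g_i$ attains its maximum $\gamma_i$ at $\sigma_i$-almost every $x$, and $\gamma_i>0$ by the tie-breaking rule. The same holds for $j$.

Let $L$ and $H$ be the smallest and the largest point in the union of the two supports. Then $L<H$, since otherwise the gains would be zero. Call $H$ \emph{exposed} if a majority weakly prefers $L$ to $H$, and call $L$ exposed if a majority weakly prefers $H$ to $L$. At least one of them is exposed. Single-peakedness and continuity give the following fact.
\begin{itemize}
\item[$(\ast)$] If an endpoint is exposed and $y\in(L,H)$, then a majority strictly prefers $y$ to this endpoint and to every alternative sufficiently close to it.
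\end{itemize}

By symmetry, assume that $H$ is exposed and lies in the support of $\sigma_i$. Choose maximizers $x_r$ of $g_i$ with $x_r\to H$. Passing to a subsequence, we may assume that $\pi(x_r,L)$ has a constant value $\bar\pi$. The integrand of $g_i(x_r)$ tends to zero at every $y\in(L,H)$, by $(\ast)$, and at $y=H$, by continuity. Bounded convergence yields
\[
0<\gamma_i=\sigma_j(\{L\})\;\bar\pi\;[u_i(H)-u_i(L)].
\]
So all three factors are positive. If a majority strictly preferred $L$ to $H$, continuity would give $\bar\pi=0$. Hence $L$ is exposed as well.

Since $L$ is an atom of $\sigma_j$, it is optimal for $j$. By $(\ast)$,
\[
0<\gamma_j=g_j(L)=\sigma_i(\{H\})\;\pi(L,H)\;[u_j(L)-u_j(H)].
\]
Thus $H$ is an atom of $\sigma_i$, and $\pi(H,L)=1-\pi(L,H)<1$. Using $(\ast)$ again, we get
\[
\gamma_i=g_i(H)=\sigma_j(\{L\})\;\pi(H,L)\;[u_i(H)-u_i(L)].
\]
On the other hand, every $x\in(L,H)$ beats $L$ with certainty, because $L$ is exposed. Bounded convergence then gives
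\[
\lim_{x\uparrow H}g_i(x)=\sigma_j(\{L\})\,[u_i(H)-u_i(L)]>\gamma_i ,
\]
which contradicts the definition of $\gamma_i$.
\end{proof}

\end{document}
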